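# On the Sensitivity of Randomized Sampling Kaczmarz Iterates with Application in Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized sampling Kaczmarz method draws $k$ distinct rows of a consistent real system $Ax=b$ and projects onto the one with the largest residual. Its iterates converge linearly to $A^\dagger b$. We ask whether their derivatives with respect to $b$, taken along consistent perturbations with the samples fixed, converge to $A^\dagger$. For every matrix without zero rows, every $k$ and almost every $b$, we prove that they almost surely do, at least at a polynomial rate. For almost every matrix the rate is linear. In general, however, the polynomial rate cannot be improved. For every $k$ above a large absolute constant and every $\beta>0$, we construct a matrix for which, at almost every $b$ in an open set and with probability at least $0.99$, the derivative error stays above a multiple of $t^{-\beta}$ at all iterations $t$. The size and a bound on the condition number of this matrix do not depend on $\beta$. Finally, we apply the results to the hat matrix of matching pursuit.

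## 1. Introduction

Consider a consistent linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_1^T,\dots,a_m^T$, $m\ge2$, and $b$ lies in the range $R(A)$. Each step of the Kaczmarz method projects the iterate onto the hyperplane of one equation. Strohmer and Vershynin [1] proved linear convergence for random row selection. Sun, Gu and Tang [2] studied the randomized sampling Kaczmarz (RSK) method, which uses the largest of $k$ sampled residuals. This rule is also known as the sampling Kaczmarz–Motzkin method [3, 4], and for $k=m$ it is Motzkin's maximal residual method.

Besides convergence, [2] discusses the sensitivities $\partial x_i/\partial b_j$ of the least-squares solution. These are the entries of $A^\dagger$ and do not involve the algorithm. What the algorithm returns is an iterate $x_t$, and automatic differentiation of it returns $J_t=\partial x_t/\partial b$. It is therefore natural to ask whether the sensitivity of the iterate converges to that of the solution, and how fast.

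For smooth contractive iterations, the convergence of derivatives is classical [5, 6]. Bolte, Pauwels and Vaiter [7] extended it to locally Lipschitz iterations with contractive generalized Jacobians, with a linear rate for almost every parameter in a piecewise smooth setting. Iutzeler, Pauwels and Vaiter [8] obtained a linear rate for stochastic gradient descent in the interpolation regime, with samples that do not depend on the parameter. Hovland and Hückelheim [9] observed experimentally that derivatives of Krylov solvers can behave much worse than the iterates. To our knowledge, no existing result covers RSK.

We observe that RSK falls outside this theory for three reasons. Its update is discontinuous, the Jacobian of each step is a projection, and the selected rows depend on $b$. Moreover, the $k-1$ rows with the smallest residuals cannot be selected, however much the derivative needs them. We prove the following.

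- For every $A$ and $k$ and almost every $b$, $J_t\to A^\dagger$ almost surely, at least polynomially and with an explicit exponent (Theorem 1).
- For almost every $A$, the convergence is linear (Theorem 2).
- For $k$ above an absolute constant, there are matrices for which it is only polynomial on a set of $b$ of positive measure, with an arbitrarily small exponent (Theorem 3).

Thus linear convergence of the iterates does not imply linear convergence of their derivatives, even after a null set of data is discarded.

Section 2 recalls the algorithm and defines its sensitivity. Section 3 proves the two convergence theorems, and Section 4 constructs the slow example. Section 5 treats matching pursuit, and Section 6 concludes.

## 2. The RSK Algorithm and Its Sensitivity

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal R=R(A^T)$, $r=\dim\mathcal R$, and $\sigma_{\min}$ is the smallest positive singular value of $A$. "Almost every $b$" refers to Lebesgue measure on $R(A)$. Arithmetic is exact.

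> **Algorithm 1: The RSK algorithm [2].**
> **Require:** $A$, $b$, $k$, and $x_0=0$. For $t=0,1,\dots$:
> (1) Draw a uniformly random ordered sample $V_t$ of $k$ distinct indices, independently of the past.
> (2) Let $i_t\in V_t$ maximize $|b_i-a_i^Tx_t|$, with ties going to the index drawn first.
> (3) Set $x_{t+1}=x_t+(b_{i_t}-a_{i_t}^Tx_t)\,a_{i_t}/\|a_{i_t}\|^2$.

Let $x_*=A^\dagger b$, $v_t=x_*-x_t$ and $P_i=I-a_ia_i^T/\|a_i\|^2$. A *word* $w$ is a finite sequence of row indices, and $M_w$ is the product of the corresponding projections. Regarding these as maps on $\mathcal R$, we have

$$v_t=M_tv_0,\qquad M_t=P_{i_{t-1}}\cdots P_{i_0},\qquad v_0=x_*.$$

Fix the samples. Every selection is decided by the signs of linear forms $(a_i\pm a_j)^TM_wv_0$. There are countably many such forms, and each either vanishes identically on $\mathcal R$ or is nonzero almost everywhere. Hence, for almost every $b$ and every $t$, the indices $i_0,\dots,i_{t-1}$ are constant near $b$. As maps on $R(A)$,

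$$J_t=(I-M_t)A^\dagger,\qquad \frac{\|M_t\|}{\|A\|}\le\|J_t-A^\dagger\|\le\frac{\|M_t\|}{\sigma_{\min}}. \tag{2}$$

So it suffices to study $\|M_t\|$, which is nonincreasing and at most $1$. The restriction to $R(A)$ keeps the perturbed system consistent, and it is no restriction when $A$ has full row rank.

We need two known estimates. The first is the standard rate (cf. [3]).

**Lemma 1.** *Let $\mu=\sigma_{\min}^2/(m\max_i\|a_i\|^2)$. Then $\mathbb E\|v_t\|^2\le(1-\mu)^t\|v_0\|^2$.*

*Proof.* A step decreases $\|v_t\|^2$ by $(a_{i_t}^Tv_t)^2/\|a_{i_t}\|^2$. The selected residual dominates that of the first index drawn, which is uniform. The expected decrease is therefore at least $\|Av_t\|^2/(m\max_i\|a_i\|^2)\ge\mu\|v_t\|^2$. □

The second is Meany's inequality, in the form for arbitrary words due to Patel, Jahangoshahi and Maldonado [10]. Let $\Delta\in(0,1]$ be the smallest Gram determinant of a linearly independent family of normalized rows of $A$.

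**Lemma 2.** *Let $W$ be a product of the $P_i$, let $S$ be the span of the rows occurring in it, and let $Q_S$ be the orthogonal projector onto $S^\perp$. Then*

$$\|Wx\|^2\le(1-\Delta)\|x\|^2+\Delta\|Q_Sx\|^2.$$

*Proof.* The map $W$ preserves $S$ and fixes $S^\perp$. Let $D\ge\Delta$ be the Gram determinant of those normalized rows that enlarge the span when they first appear. We show by induction that $\|W|_S\|^2\le1-D$.

Appending a row in $S$ preserves the bound. Suppose we append a unit row $a$ at angle $\varphi>0$ to $S$, with projection $P$. On $S+\mathbb Ra$, the norm of $PW$ equals that of $W^TP$. If $x$ in this space is orthogonal to $a$, its component $x_S$ in $S$ satisfies $\|x_S\|\ge\|x\|\sin\varphi$. Hence

$$\|W^Tx\|^2\le\|x\|^2-D\|x_S\|^2\le(1-D\sin^2\varphi)\|x\|^2,$$

and $D\sin^2\varphi$ is the new Gram determinant. □

## 3. Convergence Analysis of the Sensitivity

In this section $x_*$ is a standard Gaussian vector in $\mathcal R$, independent of the samples. By Fubini's theorem, an almost sure statement then holds for almost every $b$, almost surely in the samples.

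### 3.1. Arbitrary Matrices

**Theorem 1.** *Let $1\le k\le m$, $\Lambda=\lceil3(1+\ln k)/\mu\rceil$ and $\alpha=\Delta/\ln\Lambda$. Then*

$$\mathbb E\sup_{t\ge1}\,t^\alpha\|M_t\|^2<\infty.$$

*In particular, for almost every $b$, almost surely, $\|J_t-A^\dagger\|=O(t^{-\alpha/2})$.*

*Proof.* Fix $t\ge1$ and put $T=\Lambda t$. Let $S$ be the span of the rows selected at steps $t,\dots,T-1$. By Lemma 2,

$$\|M_T\|^2\le(1-\Delta)\|M_t\|^2+\|Q_SM_t\|^2. \tag{3}$$

These steps do not change the component of the error in $S^\perp$, so $\|Q_SM_tv_0\|\le\|v_T\|$.

Given the samples, $Q_SM_t$ belongs to a list of at most $2^mk^t$ maps that does not depend on $v_0$. For a fixed map $X$, projection onto its top right singular vector gives $\Pr(\|Xv_0\|<\zeta\|X\|)\le\zeta$. Thus $\|Q_SM_t\|\le\|v_T\|/\zeta$ outside an event of probability at most $2^mk^t\zeta$. Take $\zeta=e^{-\mu T/3}\le(ek)^{-t}$. Lemma 1 gives

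$$\mathbb E\|Q_SM_t\|^2\le2^mk^t\zeta+r\zeta^{-2}e^{-\mu T}\le2^{m+1}e^{-t}.$$

By (3), the numbers $F_j=e^{\Delta j}\,\mathbb E\|M_{\Lambda^j}\|^2$ satisfy

$$F_{j+1}\le e^\Delta(1-\Delta)F_j+2^{m+1}e^{\,j+1-\Lambda^j}.$$

Since $e^\Delta(1-\Delta)<1$, we get $\sum_jF_j<\infty$. For $\Lambda^j\le t<\Lambda^{j+1}$ we have $t^\alpha\|M_t\|^2\le e^{\Delta(j+1)}\|M_{\Lambda^j}\|^2$, and the claim follows. □

*Remark 1.* Exceptional right-hand sides exist. Let $k=3$, and take the rows $(1,0,0)$, $(1,1,0)$, $(0,0,1)$ with $x_*=(0,1,0)^T$. The first two rows alternate without ties, so $J_t$ exists, but $\|M_t\|=1$ for all $t$. The same happens for every nearby matrix, with $x_*\ne0$ in $\operatorname{span}(a_1,a_2)\cap a_1^\perp$.

### 3.2. Generic Matrices

Let $\mathcal L=\{a_i\pm a_j:i\ne j\}$. Two residuals at the error $v$ have equal modulus exactly when $\ell^Tv=0$ for some $\ell\in\mathcal L$. We then call $v$ *tied*.

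We call $A$ *nonresonant* if no product of the $P_i$ has a complex eigenvector $v$, with eigenvalue $0<|\lambda|<1$, such that $\ell^Tv=0$ for some $\ell\in\mathcal L$.

**Lemma 3.** *Almost every $A\in\mathbb R^{m\times n}$ is nonresonant, and so is almost every $A$ with unit rows.*

*Proof.* First consider $p\ge2$ independent unit rows in $\mathbb R^p$, with Gram matrix $G$. Let $j_1,\dots,j_L$ be a word using all of them, with product $Y$. In the coordinates $z_i=a_i^Tv$ we have $P_i=I-G\mathbf 1_i\mathbf 1_i^T$, where $\mathbf 1_i$ is the $i$th coordinate vector. Treat the entries $G_{ij}$, $i<j$, as indeterminates.

The adjugate of $P_i$ is $I-P_i$. Hence the characteristic polynomial of $Y$ is $xf(x)$, where

$$f(0)=\pm\operatorname{tr}\operatorname{adj}Y=\pm G_{j_1j_2}G_{j_2j_3}\cdots G_{j_Lj_1}.$$

This is a monomial involving every index.

We claim that $f$ is irreducible over $\mathbb Q(G)$. For $p=2$ it is linear. Let $p\ge3$, and suppose that $f=f_1f_2$ with monic nonconstant factors. By Gauss's lemma their coefficients are polynomials in $G$, so their constant terms are multiples of monomials.

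Fix an index $l$ and set $G_{il}=0$ for all $i\ne l$. Then $f$ becomes $x\tilde f$, where $\tilde f$ belongs to the word with $l$ deleted and is irreducible by induction. One of $f_1,f_2$ therefore becomes $\tilde f$. The constant term of that factor survives the substitution, so it does not involve $l$. It then equals $\tilde f(0)$, so it involves every other index. Each factor can thus serve only one $l$, which contradicts $p\ge3$.

The range of $Y$ is the hyperplane $H=\{z_{j_L}=0\}$, on which $Y$ has characteristic polynomial $f$. For $i\ne j$, the form $z_i\pm z_j$ is nonzero on $H$. By irreducibility, its compositions with $I,Y,\dots,Y^{p-2}$ are independent on $H$. This remains true for some numerical positive definite $G$, and for such $G$ the matrix $I-Y$ is invertible by Lemma 2. Thus there are unit rows for which

$$\ell^TY^s(I-Y),\qquad s=1,\dots,p-1, \tag{4}$$

are independent, where $\ell=a_i\pm a_j$.

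Now let $m,n$ be arbitrary. Fix $\ell=a_i\pm a_j$ and a word with product $Y$. Let $p$ be the smaller of $n$ and the number of distinct indices in the word. The range of $Z=Y(I-Y)$ lies in the span of the rows used and is orthogonal to the last of them, so $\operatorname{rank}Z\le p-1$. If $p=1$, then $Z=0$ and $Y$ has no eigenvalues other than $0$ and $1$.

If $p\ge2$, the Gram determinant of the vectors (4) is a rational function of $A$. To see that it is not identically zero, merge the row indices into $p$ classes, so that the word meets every class and $i,j$ lie in different classes. Then give each class its unit row from the first part.

The determinant is therefore nonzero almost everywhere, both on $\mathbb R^{m\times n}$ and on the product of unit spheres. Where it is nonzero, the vectors (4) span the row space of $Z$. An eigenvector with $\ell^Tv=0$ then satisfies $\lambda(1-\lambda)v=Zv=0$. There are countably many words, so the lemma follows. □

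Call a sequence $v_{s+1}=P_{i_s}v_s$, with arbitrary indices, a *moving orbit* if $v_{s+1}\ne v_s$ at each step. Let $\phi(L)$ be the largest number of tied terms in a moving orbit of at most $L$ steps.

**Lemma 4.** *If $A$ is nonresonant, then $\phi(L)=o(L)$.*

*Proof.* Call a subspace *frequent* if, for some $\gamma>0$, there are moving orbits of lengths $L\to\infty$ with at least $\gamma L$ terms in it. If the lemma fails, some $\ell^\perp$ is frequent. Choose a frequent subspace $F\subseteq\ell^\perp$ of minimal dimension.

In the corresponding orbits, at least $\gamma L/2-1$ gaps between consecutive visits to $F$ have length at most $2/\gamma$. Along a subsequence, a single word, with product $Y$, fills a positive fraction of these gaps. Hence $F\cap Y^{-1}F$ is frequent, and minimality gives $YF\subseteq F$. Then $YF$ is frequent too, so $YF=F$.

Since the orbits move, the contraction $Y$ strictly shortens some vector of $F$. Thus $0<|\det(Y|_F)|<1$. So $Y$ has an eigenvector in the complexification of $F$ with $0<|\lambda|<1$, a contradiction. □

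**Theorem 2.** *Let $A$ be nonresonant and $1\le k\le m$. There are $C,c'>0$, depending on $A$ and $k$, such that $\mathbb E\|M_t\|^2\le Ce^{-c't}$. In particular, for almost every $b$, almost surely, $J_t$ converges linearly to $A^\dagger$.*

*Proof.* Scale the system so that $\max_i\|a_i\|=1$. Fix a unit vector $g\in\mathcal R$ and write $g_s=M_sg$. We will show that few words can keep $g_t$ large, and that each of them is unlikely.

*Choice of constants.* Choose, in this order:

- $\varepsilon\in(0,1/4)$ with $(ek/(4\varepsilon))^{4\varepsilon}\le e^{\mu/8}$;
- an integer $K$ with $m(1-1/m)^K\le\varepsilon/2$;
- a multiple $L$ of $K$ with $2K\phi(L)\le\varepsilon L$;
- $\zeta=(e^3k)^{-L/\varepsilon}$.

Divide time into *groups* of $K$ steps and *blocks* of $L$ steps. A group is *incomplete* if some row is absent from all its samples. A block is *steep* if its final error norm is at most $\zeta$ times its initial one. Step $s$ is *$\eta$-close* if $|\ell^Tv_s|\le\eta\|v_s\|$ for some $\ell\in\mathcal L$.

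We claim that there is $\eta\in(0,1)$ such that every block that is not steep has at most $\varepsilon L$ $\eta$-close steps in its complete groups. Otherwise, take counterexamples with $\eta\to0$ and unit initial error. Pass to a subsequence with the same samples, word and close steps, and with convergent errors. The limit is an orbit of nonzero vectors in $\mathcal R$ in which every selected residual is maximal in its sample. It has more than $\varepsilon L$ tied steps in complete groups.

If a step of this orbit leaves the vector unchanged, all sampled rows are orthogonal to that vector. So the vector cannot stay unchanged through a complete group, and each distinct vector accounts for at most $2K$ steps in complete groups. Deleting repetitions gives a moving orbit. The number of tied steps in complete groups is thus at most $2K\phi(L)\le\varepsilon L$, which proves the claim.

Put $c=\min\{\varepsilon\eta^2/8,\ \mu/16\}$, and let $t$ be a multiple of $L$. We bound the probability of the event $\|g_t\|\ge e^{-ct}$.

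*A single word.* By Markov's inequality, Lemma 1 and Hoeffding's inequality, the following hold outside an event of exponentially small probability:

- $\|v_0\|\le e^t$;
- $\|v_t\|\le e^{-\mu t/4}$;
- at most $\varepsilon t$ steps lie in incomplete groups.

Write $v_0=v^\perp+\delta g$ with $v^\perp\perp g$, and condition on $v^\perp$ and the samples. For a fixed word $w$ with $\|M_wg\|\ge e^{-ct}$, the condition $\|M_wv_0\|\le\theta$ confines the Gaussian variable $\delta$ to an interval of length at most $2\theta e^{ct}$. Therefore

$$\Pr(\|M_wv_0\|\le\theta)\le\theta e^{ct}. \tag{5}$$

If at least $\varepsilon t/L$ blocks are steep, then $\|v_t\|\le(e^2k)^{-t}$. Summing (5) over at most $k^t$ words bounds the probability of this case by $e^{-t}$. In the remaining case, at most $3\varepsilon t$ steps are $\eta$-close.

*Counting words.* We predict $i_s$ from the earlier indices without using $\delta$. Let $\bar v_s$ be the component of $M_sv^\perp$ orthogonal to $g_s$. Call $i\in V_s$ a *candidate* if $|a_i^Tg_s|\le\frac\eta2\|g_s\|$. Predict a candidate that maximizes $|a_i^T\bar v_s|$, or the first sampled index if there is no candidate.

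A selected row that is not a candidate multiplies $\|g_s\|^2$ by at most $1-\eta^2/4$. On the event considered, this happens at most $8ct/\eta^2\le\varepsilon t$ times.

Next, $v_s-\bar v_s$ is the orthogonal projection of $v_s$ onto $\mathbb Rg_s$. Every candidate therefore satisfies $|a_i^T(v_s-\bar v_s)|\le\frac\eta2\|v_s\|$. If a candidate $i$ is selected while $j\ne i$ is predicted, then

$$0\le|a_i^Tv_s|-|a_j^Tv_s|\le\eta\|v_s\|,$$

so the step is $\eta$-close.

The prediction is thus wrong at most $4\varepsilon t$ times. The number of words with this property is at most

$$\sum_{j\le4\varepsilon t}\binom tjk^j\le\Big(\frac{ek}{4\varepsilon}\Big)^{4\varepsilon t}\le e^{\mu t/8}.$$

By (5) with $\theta=e^{-\mu t/4}$, the remaining case has probability at most $e^{-\mu t/16}$.

Hence $\mathbb E\|g_t\|^2$ decays exponentially. Sum over an orthonormal basis of $\mathcal R$ and use the monotonicity of $\|M_t\|$. The almost sure statement follows from the Borel–Cantelli lemma. □

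*Remark 2.* Theorem 2 applies almost surely to Gaussian matrices of any shape, such as those tested in [2]. Its rate comes from compactness and is not explicit. Counting itineraries through near-ties is in the spirit of multiplicity arguments for piecewise affine maps [11].

## 4. An Example with Polynomial Convergence

We now show that Theorem 2 does not extend to all matrices.

**Theorem 3.** *There is an absolute constant $k_0$ with the following property. For all $m\ge k\ge k_0$ and $\beta>0$, there are a matrix $A$ with $m$ unit rows and full column rank, and a nonempty open set $\Omega\subset R(A)$, such that for almost every $b\in\Omega$,*

$$\Pr\Big(\|M_t\|\ge\tfrac12(t+1)^{-\beta}\ \text{ for all }t\ge0\Big)\ge0.99.$$

*The matrix has at most $k_0$ columns, and its condition number is bounded in terms of $m$ alone. For $k=m$ the probability is $1$.*

The idea is to make the algorithm read the binary digits of one error component $y$, assemble a copy of $y$ from those digits, and subtract the copy. The copy is locally constant in $y$. The subtraction therefore nearly removes the value of $y$ but hardly changes its derivative. Each such stage takes about twice as long as the previous one.

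Simulating automata by piecewise linear maps is a familiar idea [12], as is writing contractions as products of projections [13]. We prove the versions that we need.

### 4.1. A Program Made of Projections

A *program* on a Euclidean space $D$ is a finite directed graph without loops, in which each vertex has one or two outgoing edges and each edge $f$ carries a unit label $u_f\in D$. From a vertex $q$ with data $d$, a *move* follows the outgoing edge with the largest $|u_f^Td|$ and replaces $d$ by $d-(u_f^Td)u_f$. The program is *separated* if distinct edges with a common endpoint have orthogonal labels.

**Lemma 5.** *There are a graph with start vertex $q_0$, a space $D$ and a number $\rho\in(0,1)$ with the following property. For every $\gamma\in(0,1)$, one can choose labels giving a separated program, a plane $D_0\subset D$, a nonempty open cone $\Gamma\subset D_0$, and $g\in D_0$ with $\|g\|\le2$, such that for almost every $d_0\in\Gamma$:*

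*(a) the run from $(q_0,d_0)$ meets no tie between edges, and $\|d_l\|\le4\rho^l\|d_0\|$ after $l$ moves;*

*(b) the same $l$ projections map $g$ to a vector of norm at least $(l+1)^{-\log_2(1+\gamma^2)}$.*

*Proof.* We call the coordinates of $D$ *registers*. The main registers are $y,s,h,z,\xi,\tau,p,p'$. All others are auxiliary and are zero between instructions. We use three kinds of instruction.

*Linear maps.* Any matrix $T$ with $\|T\|\le0.9$ can be applied to a group of registers in a fixed number of moves, leaving the other registers unchanged. To see this, fix $N_*$ with $\cos^{2N_*}(\pi/(2N_*))\ge0.9$.

For orthonormal $f,f'$, project within their plane onto $N_*$ successive lines, the last being $\mathbb Rf'$. Each projection is one move. Equally spaced lines send $f$ to $\cos^{N_*}(\pi/(2N_*))f'$. Varying the lines continuously gives any smaller nonnegative factor.

If $T=\sum_i\sigma_if_i'f_i^T$ is a singular value decomposition, send each $f_i$ to its own auxiliary register with factor $\sqrt{\sigma_i}$. Then send each such register to $f_i'$ with factor $\sqrt{\sigma_i}$.

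*Tests.* We can compare the moduli of two linear forms of norm at most $2$ on a group, at the cost of dividing that group by $4$. Write a quarter of each form into an auxiliary register while dividing the group by $4$. This map has norm at most $3/4$. Then branch on two edges labelled by those two registers, and on each branch erase the remaining one.

*Exchange.* Projection of $(y,z)$ onto the line through $(1,\gamma)$ is one move. It gives $(y',\gamma y')$ with $y'=(y+\gamma z)/(1+\gamma^2)$.

The program repeats the following stage. All its linear maps have norm at most $\sqrt3/2<0.9$.

> **Algorithm 2: One stage of the program.**
> (1) $(s,h,z,\xi,\tau,p,p')\leftarrow\frac12(h,\ s,\ 0,\ z,\ \gamma^2h,\ s/2,\ h)$.
> (2) Test $|\tau+\xi|$ against $|\tau-\xi|$. Put $\omega=1$ if the first is larger, and $\omega=-1$ otherwise.
> (3) $(\xi,\tau)\leftarrow\frac12(\xi-\omega\tau/2,\ \tau/2)$; $\ (z,h)\leftarrow2^{-1/2}(z-\omega h/2,\ h/2)$; $\ (p,p')\leftarrow\frac12(2^{-1/2}p,\ p')$.
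> (4) Test $|p|$ against $1.2|p'|$. If the first is larger, return to (2).
> (5) Exchange.

Here $\omega$ is recorded by the branch taken. Every vertex has at most two incoming edges. To make the program separated, subdivide each edge. Keep the old label on the first half, and label the second half by one of two extra registers that are always zero. Use different extra registers for edges entering the same vertex.

Suppose that a stage begins with

$$s=S>0,\qquad h=H=2^{-N}S,\qquad z=\gamma y,\qquad|y|<\gamma H, \tag{6}$$

where $N\ge4$ is an integer. After line (1) we have $s=H/2$, $h=S/2$, $z=0$ and $p/p'=2^{N-1}$. Also $\tau>0$, and the ratio $u=\xi/\tau$ equals $u_0=y/(\gamma H)\in(-1,1)$.

Each pass through lines (2)–(4) divides $p/p'$ by $\sqrt2$, so there are exactly $L=2N-2$ passes. Each pass also replaces $u$ by $2u-\omega$, where $\omega=\operatorname{sign}u$. Provided $u$ never vanishes,

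$$u_0=\sum_{j=1}^L\omega_j2^{-j}+2^{-L}u_L,\qquad|u_L|<1.$$

Since $2^{-L/2}S/2=H$, the loop ends with

$$h=2^{-L}H,\qquad z=-H\sum_{j=1}^L\omega_j2^{-j},\qquad y+\gamma z=\gamma hu_L.$$

After the exchange, (6) therefore holds again with $S'=2^{-N-1}S$ and $N'=2N-3$.

Let $q_0$ be the start of line (1). Define $D_0$ by $h=s/16$ and $z=\gamma y$, with $y,s$ free and all other registers zero. Define $\Gamma$ by $|y|<\gamma s/16$. For each history of branches, $u$ is a nonconstant affine function of the initial ratio $y/s$. So ties occur for only countably many initial ratios.

For all other ratios, stage $j\ge0$ has $N_j=2^j+3$ and $S_j\le2^{1-2^j}S_0$. It takes between $2^j$ and $C2^j$ moves, where $C$ is absolute. After its first line the data norm is at most $2S_j$, and moves never increase the norm. This gives (a) with $\rho=2^{-1/C'}$ for an absolute constant $C'$.

Finally, let $g$ have $y=1$, $z=\gamma$ and all other registers zero, and apply the same projections to it. Its registers $s,h$ stay zero, so its register $z$ is zero just before each exchange. Each stage therefore only divides its register $y$ by $1+\gamma^2$. At most $\log_2(l+1)$ stages are completed in $l$ moves, which gives (b). □

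### 4.2. Realization by the Maximal Residual Rule

**Lemma 6.** *For every $\beta>0$ there are a matrix $B$ with unit rows and full column rank, and a nonempty open set $\Omega_0$, such that for almost every $v_0\in\Omega_0$ the maximal residual method, with arbitrary tie-breaking, satisfies*

$$0<\|v_t\|\le C_1\rho^{t/2},\qquad\|M_t\|\ge\tfrac12(t+1)^{-\beta}\qquad(t\ge0).$$

*The size of $B$, the constant $C_1$ and a positive lower bound for $\sigma_{\min}(B)$ are independent of $\beta$.*

*Proof.* Apply Lemma 5 with $\log_2(1+\gamma^2)\le\beta$, and let $Q$ be the vertex set. Choose unit vectors $c_q\in\mathbb R^Q$ with all pairwise inner products equal to $\rho$, and put $\nu=\sqrt{1-\rho^2}$. For an edge $f$ from $q$ to $q'$, the unit vector $\hat c_f=(c_q-\rho c_{q'})/\nu$ satisfies

$$\hat c_f^Tc_q=\nu,\qquad\hat c_f^Tc_{q'}=0,\qquad\hat c_f^Tc_{q''}=\frac{\rho\nu}{1+\rho}\quad(q''\ne q,q'). \tag{7}$$

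Let $\psi_1,\dots,\psi_{n_1}$ consist of an orthonormal basis of $c_{q_0}^\perp$ in $\mathbb R^Q$ and an orthonormal basis of $D_0^\perp$ in $D$. Each $c_q$ has a component of length at most $\nu$ in $c_{q_0}^\perp$. A generic choice of the first basis, independent of $\gamma$, therefore gives $\chi:=\max_{j,q}|\psi_j^Tc_q|/\nu<1$.

Add new orthonormal coordinate vectors $\psi_1',\dots,\psi_{n_1}'$. In $\mathbb R^Q\oplus D\oplus\mathbb R^{n_1}$, let the rows of $B$ be:

- (i) $(\hat c_f\pm u_f)/\sqrt2$ for every edge $f$;
- (ii) $(\psi_j'\pm\psi_j)/\sqrt2$ for $j=1,\dots,n_1$;
- (iii) an orthonormal basis of $D_0$.

Rows (ii) and (iii) form an orthonormal basis of the complement of $c_{q_0}$. A row of an edge leaving $q_0$ has inner product $\nu/\sqrt2$ with $c_{q_0}$. This gives the bound on $\sigma_{\min}(B)$. Below, the *score* of a row $a$ at the error $v$ is $\sqrt2|a^Tv|$.

*Initial steps.* Take $v_0=\sum_jj\psi_j'+\delta$ with $\|\delta\|<1/10$. We claim that the pairs (ii) are used first, in the order $j=n_1,\dots,1$, each row once.

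Ignore $\delta$ for the moment. While pair $j$ is being used, its unused rows have score $j$, and the other rows (ii) have score at most $j-1$. The component of the error in $\mathbb R^Q\oplus D$ is $0$ or $\pm j\psi_j/2$, so rows (i) and (iii) have score at most $j/\sqrt2$. The gap is at least $1-1/\sqrt2>2\sqrt2\|\delta\|$, so $\delta$ does not affect the claim.

After $2n_1$ steps, the error is the projection $\lambda_0c_{q_0}+d_0$ of $\delta$ onto $\mathbb Rc_{q_0}\oplus D_0$. Put

$$\kappa=1-\max\{3/4,\ (1+\rho)/2,\ \chi\}>0.$$

Let $\Omega_0$ be the set of these $v_0$ for which $d_0\in\Gamma$ and $12\|d_0\|<\kappa\lambda_0\nu$. It is open and nonempty.

*One move.* Suppose the error is $\lambda c_q+d$, where $d\in D$ and $3\|d\|<\kappa\lambda\nu$. The vector $d$, or any image of it under projections, changes each score by less than $\kappa\lambda\nu/2$.

By (7), the rows of an edge $f$ leaving $q$ have scores $\lambda\nu\pm u_f^Td$. Without $d$, all other rows have score at most $\max\{1/2,\chi\}\lambda\nu$. So the method selects a row of the edge $f:q\to q'$ that the program takes. Apart from the image of $d$, the error becomes

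$$\tfrac\lambda2(c_q+\rho c_{q'})\mp\tfrac{\lambda\nu}2u_f.$$

At this vector, (7) and separation give the following scores, in units of $\lambda\nu$.

| Row | Score |
|---|---|
| The other row of $f$ | $1$ |
| The row just used | $0$ |
| A row of another edge sharing an endpoint with $f$ | at most $3/4$ |
| A row of any other edge | at most $(1+\rho)/2$ |
| Rows (ii) and (iii) | at most $\max\{\chi,1/\sqrt2\}$ |

Hence the other row of $f$ is selected next. The two rows are orthonormal and span the same plane as $\hat c_f$ and $u_f$. After both steps the error is therefore

$$\rho\lambda c_{q'}+d-(u_f^Td)u_f.$$

By Lemma 5(a), the condition $3\|d\|<\kappa\lambda\nu$ persists for almost every $v_0\in\Omega_0$. Thus the error after $2n_1+2l$ steps is $\rho^l\lambda_0c_{q_l}+d_l$, where $(q_l,d_l)$ is the run of the program. This gives the bounds on $\|v_t\|$.

Rows (ii) are orthogonal to $g$, and each later pair of steps acts on $D$ as the corresponding move. Lemma 5(b) and monotonicity now give the bound on $\|M_t\|$. □

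### 4.3. Proof of Theorem 3

Let $k_0$ be twice the number of rows of $B$.

If $m\le k+1$, form $A$ from $m$ copies of rows of $B$, with each row occurring at least twice. Every sample contains a copy of every row, so Lemma 6 applies with probability one.

Now let $m\ge k+2$. Take $k$ *core* rows that are copies of rows of $B$, each occurring at least twice. In two new coordinates, add the *extra* rows $(\cos j\theta,\sin j\theta)$ for $j=1,\dots,m-k$. Here $\theta>0$ is chosen so that

$$m\theta<\pi/2,\qquad\cos m\theta\ge\rho^{\pi_0/4},\qquad\text{where }\pi_0=\binom mk^{-1}.$$

The matrix has full column rank, and its condition number is bounded independently of $\beta$.

Start the core error in $\Omega_0$. Start the extra error with norm greater than $R$, perpendicular to a direction whose angle lies in $(-\theta/2,\theta/2)$. For each $R$, these conditions define an open set of solutions, and hence an open set $\Omega\subset R(A)$.

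Each projection onto an extra row makes the extra error perpendicular to that row and multiplies its norm by at least $\cos m\theta$. At time $t$, therefore, at most one extra row has zero residual. All the others have residual of modulus at least

$$R\sin(\theta/2)\,\rho^{\pi_0t/4}. \tag{8}$$

Let $Z_t$ count the samples before time $t$ that consist exactly of the core rows. By the strong law of large numbers, there is $K$ such that, with probability at least $0.99$, $Z_t\ge\pi_0t/2-K$ for all $t$. Set $R=2C_1\rho^{-K/2}/\sin(\theta/2)$.

On this event, we show by induction that every selected core row is a maximal residual row for $B$. If this holds before time $t$, the core has made at least $Z_t$ such steps. Its error then has norm at most $C_1\rho^{Z_t/2}$, which is smaller than (8).

If the next sample contains an extra row with nonzero residual, an extra row is selected. Otherwise it contains at least $k-1$ core rows, and hence a copy of every row of $B$. Since the core error is nonzero, a maximal residual core row is selected. This completes the induction.

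The core makes at most $t$ steps by time $t$, so Lemma 6 gives the stated bound. □

*Remark 3.* By (2), the same lower bound holds for $\|J_t-A^\dagger\|$ up to a factor $\sqrt m$, while the iterates converge linearly with a rate bound independent of $\beta$. Hence the exponent in Theorem 1 cannot be bounded below in terms of $k$, the size and the condition number alone. The constant $k_0$ obtained here is large. The theorem includes the choice $k=\lfloor\log_2m\rfloor$ recommended in [2] once $m\ge2^{k_0}$.

## 5. Application in Matching Pursuit

Let $X$ be a real design matrix with at least two columns, all of unit norm, and let $y$ be a response vector. Matching pursuit [14], which is componentwise $L_2$-boosting with full steps, repeatedly fits the residual by the column most correlated with it.

With a fixed tie-breaking rule, its fitted values are the iterates of Algorithm 1 for $A=X^T$, $b=X^Ty$ and $k=m$. They equal $H_ty$, where $H_t=I-P_{i_{t-1}}\cdots P_{i_0}$ is the hat matrix. The trace of the boosting hat matrix is used as a number of degrees of freedom in stopping rules [15]. Let $\Pi$ be the orthogonal projector onto $R(X)$.

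**Corollary 1.** *For every such $X$ there is $\alpha>0$ such that, for almost every $y$,*

$$\|H_t-\Pi\|=O(t^{-\alpha/2}),\qquad\operatorname{tr}H_t=\operatorname{rank}X+O(t^{-\alpha/2}).$$

*For almost every $X$ with unit columns, both errors decay exponentially for almost every $y$. On the other hand, for every $\beta>0$ there is a design, of size independent of $\beta$, such that $\|H_t-\Pi\|\ge\frac12(t+1)^{-\beta}$ for all $t$ and almost every $y$ in a nonempty open set.*

*Proof.* We have $x_*=\Pi y$ and $\Pi-H_t=M_t\Pi$. For $k=m$, the proofs of Theorems 1 and 2 also apply when the rows are listed in the same order at every step. The result follows from those theorems and Lemmas 3 and 6. □

## 6. Conclusion

For almost every consistent right-hand side, the sensitivity of the RSK iterates converges almost surely to the sensitivity of the solution. The rate is at least polynomial for every matrix and linear for almost every matrix. For large sample sizes, it can be only polynomial on a set of right-hand sides of positive measure.

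The slow example is highly structured and has more rows than columns. We do not know whether a matrix of full row rank can behave in the same way, or what the smallest admissible sample size $k_0$ is.
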